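# Selecting Asymptotically Fewer Views than Boosting Is W[1]-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are described by many views, one would like to keep only a few that cooperate well. If some set of views supports a weighted vote of margin $\gamma$, boosting finds $O(\ln(1/\varepsilon)/\gamma^2)$ views that classify with error $\varepsilon$. This count ignores how small the cooperating set may be. We prove that no efficient algorithm improves its order in the worst case, assuming that Clique has no randomized fixed-parameter algorithm. For every fixed $\varepsilon<1/2$, and for $\varepsilon$ as small as $e^{-1/\gamma}$, no algorithm running in time $f(\gamma)m^{O(1)}$ on $m$ views can select $o(\ln(1/\varepsilon)/\gamma^2)$ views on which some fusion rule has error $\varepsilon$. This holds even when each view is one bit and $\log_2^4(1/\gamma)$ of the views classify perfectly with margin $\gamma$. Under the same assumption, and for fixed $\varepsilon$, efficiently choosing the views example by example saves at most a logarithmic factor.

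The proof turns a graph into vectors among which only a clique can produce a short cancellation. It also shows that approximating the minimum distance $s$ of a linear code within any computable factor $2^{o(s)}$ is W[1]-hard under deterministic reductions.

**Keywords:** Boosting, Multiview Learning, View Selection, Parameterized Complexity.

## 1 Introduction

In speech processing, medical diagnosis or image indexing, an example comes with many descriptions, or views, and each has an acquisition cost. A view can be almost useless alone and yet decisive together with others, because it compensates for their noise. Koço and Capponi [1] designed the boosting algorithm Mumbo to exploit such cooperation. They left open how the views should be chosen, and suggested adapting statistical tools for this purpose.

Boosting is itself a selection method, since each round adds one weak classifier, from one view, to the final vote. If the views support a vote of margin $\gamma$, then $O(\ln(1/\varepsilon)/\gamma^2)$ rounds give error $\varepsilon$ [2]. Now suppose that a handful of views already supports such a vote. An algorithm that is good at detecting cooperation might be expected to return far fewer than $1/\gamma^2$ views.

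The classical lower bounds do not exclude this. Those for boosting [3] [4] use instances in which no short vote is available. Those for variable selection [5] [6] concern linear predictors, and give approximation ratios that are not matched to the margin.

We show that, under a standard assumption of parameterized complexity, no efficient algorithm beats the order of the boosting bound. The result holds when only polylogarithmically many views are needed, so the number that can be guaranteed is superpolynomial in the number that suffices. The algorithm may use any statistic of the data, and the selected views may be fused by any rule, even one that it cannot compute.

In our instances, all measurements contain the same faint signal and a large noise. Each is attached to an edge of a graph, and the noises of a few measurements cancel exactly when their edges form a clique (section 2). The difficulty is to exclude other cancellations, which may involve exponentially more terms and coefficients of both signs. We do so with two families of linear sketches, each of which prevents cancellations within the other. Section 3 proves this and derives the main result, theorem 4. Section 4 extends it to classifiers that route each example to its own views, to sparse approximation, and to codes. Section 5 discusses earlier work and the limits of the result.

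## 2 View Selection and the Reduction

### 2.1 Principles and Assumptions

Let $\mathcal D$ be a distribution over $X_1\times\dots\times X_m\times\{-1,+1\}$. View $j$ has a finite class $\mathcal H_j$ of weak classifiers $h:X_j\to\{-1,+1\}$. The view is *Boolean* if $X_j=\{-1,+1\}$ and $\mathcal H_j=\{x_j,-x_j\}$. Our lower bounds use only two classes and Boolean views.

**Definition 1 (margin and error of a set of views).** *A set $J$ of views has margin $\gamma$ if some convex combination $F$ of classifiers from $\bigcup_{j\in J}\mathcal H_j$ satisfies $yF(x)\ge\gamma$ almost surely. Its error $\mathrm{err}(J)$ is the least error under $\mathcal D$ of any classifier that depends only on $(x_j)_{j\in J}$.*

If some set has margin $\gamma$, then under every reweighting of the examples some weak classifier has correlation at least $\gamma$ with the class. The following benchmark is therefore a standard consequence of the analysis of AdaBoost.

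**Theorem 1 (Freund and Schapire [2]).** *Suppose that some set of views has margin $\gamma$. Run AdaBoost on $\bigcup_j\mathcal H_j$ for $\lceil 2\ln(2/\varepsilon)/\gamma^2\rceil$ rounds, choosing the best weak classifier at each round. With a sample of size polynomial in $1/\gamma$, $1/\varepsilon$ and $\ln\sum_j|\mathcal H_j|$, the final vote has error at most $\varepsilon$ with probability at least $2/3$. It uses at most one view per round.*

From now on $\gamma=2^{-B}$ for an integer $B$. An algorithm receives $\gamma$, draws independent examples from $\mathcal D$, and may be randomized. It is *efficient* if it runs in time $f(\gamma)m^{O(1)}$ for some computable $f$. This includes all algorithms polynomial in $m$ and $1/\gamma$.

In the Multicolored Clique problem, a graph has $n$ vertices divided into parts $V_1,\dots,V_r$, and one asks for a clique with one vertex in each part. The word clique always has this meaning below. The problem is W[1]-complete with parameter $r$ [7].

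**Assumption 1.** *No randomized algorithm decides Multicolored Clique with bounded error in time $f(r)n^{O(1)}$, for any computable $f$.*

This is the randomized form of $\mathrm{FPT}\ne\mathrm{W[1]}$. It follows from the randomized Exponential Time Hypothesis.

### 2.2 Framework and Notations

Matrices are written in bold, and $[t]=\{1,\dots,t\}$. The field $\mathbb K$ is either $\mathbb R$ with its usual absolute value, or any field with the trivial absolute value, in which $|x|=1$ for all $x\neq0$. The second case is needed only for corollary 2.

- A *weighting* is a function $\mu$ from a finite set to $\mathbb K$. Its norm is $\|\mu\|=\sum_a|\mu(a)|$.
- $|\mu|$ is the nonnegative real weighting $a\mapsto|\mu(a)|$.
- The *image* of $\mu$ under a map $g$ is $(g\mu)(b)=\sum_{a:g(a)=b}\mu(a)$. Taking images does not increase norms.

**Definition 2 (loss of a map).**
$$\mathrm{loss}(\mu,g)=\|\mu\|-\sum_b\ \max_{a:g(a)=b}|\mu(a)|.$$
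*Equivalently, this is the minimum, over all decoders, of the $|\mu|$-mass of the points $a$ that the decoder fails to recover from $g(a)$.*

**Lemma 1.** *For any weighting $\mu$ and nonnegative real weightings $\alpha,\beta$:*

*(a)* $\big\|\,g|\mu|-|g\mu|\,\big\|\le2\,\mathrm{loss}(\mu,g)$;

*(b)* $\mathrm{loss}(\alpha,g)\le\mathrm{loss}(\beta,g)+\|\alpha-\beta\|$;

*(c)* $\mathrm{loss}(\alpha,g'\circ g)\le\mathrm{loss}(\alpha,g)+\mathrm{loss}(g\alpha,g')$.

*Proof.* In one fibre of $g$, let $x$ be the largest absolute value and $x'$ the sum of the others. The absolute value of the fibre's sum lies between $x-x'$ and $x+x'$, which gives (a). For (b), use an optimal decoder for $\beta$. For (c), compose two optimal decoders. □

### 2.3 The Core of the Reduction

The input is a graph with $r\ge3$ parts and an integer $K\ge2$, which bounds the size of the sets to be controlled. A *type* is a pair $\tau\subseteq[r]$. An edge $e$ of type $\tau$ has one endpoint $e_p\in V_p$ for each $p\in\tau$. We set
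$$T=\binom r2,\qquad\delta=\frac1{40T},\qquad q=\Big\lceil\frac{4\ln K}{\delta}\Big\rceil,\qquad t=2rq,\qquad\Delta=tT,\qquad\Lambda=26T^2 .$$
Thus $\Delta=O(r^5\ln K)$, while $\Lambda$ depends only on $r$.

**Sketches.** Let $\Omega=[t]^q\times\{0,\dots,q-1\}$ and $d=|\Omega|/2$. For $\omega=(j_1,\dots,j_q;l)\in\Omega$, put $I_\omega=\{j_1,\dots,j_l\}$. Let $Q=\max(2d,\lceil n^{1/d^2}\rceil)$, and choose a prime field $\mathbb F$ with $Q\le|\mathbb F|\le2Q$.

Let $\mathbf A$ be a $2d\times d$ Vandermonde matrix on distinct points of $\mathbb F$, with rows indexed by $\Omega$. For $j\in[t]$, the *sketch* $\mathbf A_j$ consists of the rows $\omega$ with $j\in I_\omega$. These form a fraction at most $q/t$ of all rows, so each sketch has $d'\le d/r$ rows. Finally, give each vertex $u$ its own matrix $\mathbf M(u)\in\mathbb F^{d\times d}$.

**Records.** There are $\Delta$ *row windows* $(j,\tau)$ and $\Delta$ *column windows* $(i,\tau)$, where $i,j\in[t]$ and $\tau$ is a type. Each window has its own set of *records*.

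- A record of the row window $(j,\tau)$ consists of an edge $e$ of type $\tau$ and matrices $\mathbf R_1,\dots,\mathbf R_r\in\mathbb F^{d'\times d}$ such that $\mathbf R_p=\mathbf A_j\mathbf M(e_p)$ for $p\in\tau$.
- A record of the column window $(i,\tau)$ consists of an edge $e$ of type $\tau$ and matrices $\mathbf C_1,\dots,\mathbf C_r\in\mathbb F^{d\times d'}$ such that $\mathbf C_p=\mathbf M(e_p)\mathbf A_i^\top$ for $p\in\tau$.

A record thus names one edge and guesses the sketches of the other $r-2$ vertices of a clique. The number of records is at most
$$2tn^2|\mathbb F|^{rdd'}\le2tn^2|\mathbb F|^{d^2}\le2t(4d)^{d^2}n^3. \tag{1}$$

**Keys.** Every row window is *opposite* to every column window. Consider the row window $(j,\tau)$ and the column window $(i,\tau')$. A record $a$ of either one determines a *cell*
$$Z=(\mathbf R_p\mathbf A_i^\top)_{p\in[r]}\qquad\text{or}\qquad Z=(\mathbf A_j\mathbf C_p)_{p\in[r]},$$
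respectively. Its *key* towards the other window $o$ is
$$\kappa(a,o)=\big(j,\tau,i,\tau',Z,(e_p)_{p\in\tau\cap\tau'}\big).$$
Let $\sigma_a=+1$ for row records and $\sigma_a=-1$ for column records. The vector $v_a$, indexed by keys, equals $\sigma_a$ on the $\Delta$ keys of $a$ and is zero elsewhere.

A clique $u_1,\dots,u_r$ gives one record in each window, with $\mathbf R_p=\mathbf A_j\mathbf M(u_p)$ or $\mathbf C_p=\mathbf M(u_p)\mathbf A_i^\top$ for all $p$. Records of opposite windows then have the same cell $(\mathbf A_j\mathbf M(u_p)\mathbf A_i^\top)_p$ and the same key. Hence these $2\Delta$ records satisfy
$$\sum_a v_a=0. \tag{2}$$

Algorithm 1 turns the records into views.

> **Algorithm 1.** Drawing one multiview example
>
> **Given** the records, and $\gamma=2^{-B}\le1/8$.
>
> 1. Draw $y$ uniformly in $\{-1,+1\}$.
> 2. Draw a variable $\xi_\kappa$ for each key of a record, and a variable $\zeta_{a,o}$ for each record $a$ and opposite window $o$. They are independent, with density $\cos^2(\pi z/2)$ on $[-1,1]$. Write $\theta=(\xi,\zeta)$.
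> 3. For each pair $(a,o)$, compute the noise and the *measurement*
> $$N_{a,o}(\theta)=\sigma_a\xi_{\kappa(a,o)}+\zeta_{a,o}-\frac1\Delta\sum_{o'}\zeta_{a,o'},\qquad U_{a,o}=2\gamma y+\frac14N_{a,o}(\theta).$$
> 4. Expand $U_{a,o}\in[-1,1]$ greedily as $\sum_{b\ge1}2^{-b}x_{a,o,b}$, with digits in $\{-1,+1\}$.
>
> **Output** the class $y$ and the Boolean views $x_{a,o,b}$ for $b\le B$.

By (1), the number of views is at most $n^3$ times a computable function of $r$, $K$ and $\gamma$. Finite-precision arithmetic simulates an example within statistical distance $2^{-p}$ in time polynomial in $m$, $1/\gamma$ and $p$. We ignore this negligible error.

A set of records, measurements or views *exposes a clique* if the edges named by its records include all $T$ edges of a clique.

## 3 Properties of the Reduction

We first show that a random sketch is nearly injective on any $K$ points. We then deduce that $K$ records cannot cancel, even approximately, unless they expose a clique. Finally, we turn this into a bound on the error of every fusion rule.

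### 3.1 Bounding the Loss of the Sketches

A union bound over collisions would need a number of sketches that grows polynomially with $K$. The next lemma needs only $t=O(r^3\ln K)$ of them, and this is the source of the exponential gap.

**Lemma 2.** *Let $\alpha$ be a nonnegative weighting on $\mathbb F^{d\times w}$, for any $w$, supported on at most $K$ matrices. Then*
$$\frac1t\sum_{j=1}^t\mathrm{loss}(\alpha,\ \mathbf X\mapsto\mathbf A_j\mathbf X)\le\delta\|\alpha\|.$$
*By transposition, the same holds for the maps $\mathbf X\mapsto\mathbf X\mathbf A_i^\top$ on $\mathbb F^{w\times d}$.*

*Proof.* We may assume that $\alpha$ is a probability distribution. Let $\mathbf X$ have law $\alpha$, and let $X_\omega$ be row $\omega$ of $\mathbf A\mathbf X$. For $I\subseteq[t]$, define
$$Y_I=(X_\omega:I_\omega\supseteq I),\qquad\Phi(I)=H(Y_I)\in[0,\ln K],$$
where $H$ is the entropy in nats.

The row $X_\omega$ is a function of $Y_{I_\omega}$. The variable $Y_{I\cup\{j\}}$ is a function of $Y_I$, and also a function of $\mathbf A_j\mathbf X=Y_{\{j\}}$. Hence
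$$H(X_\omega\mid\mathbf A_j\mathbf X)\le H(Y_{I_\omega}\mid Y_{I_\omega\cup\{j\}})=\Phi(I_\omega)-\Phi(I_\omega\cup\{j\}).$$
Take $\omega=(j_1,\dots,j_q;l)$ and $j$ uniform and independent. Given $l$, the set $I_\omega\cup\{j\}$ has the law of $\{j_1,\dots,j_{l+1}\}$. The average over $l$ therefore telescopes:
$$\mathbb E_{\omega,j}\,H(X_\omega\mid\mathbf A_j\mathbf X)\le\frac{\ln K}q\le\frac\delta4 .$$

Given $\mathbf A_j\mathbf X$, guess each row $X_\omega$ by its most likely value. A guess fails with probability at most the conditional entropy, because $1-p_{\max}\le\ln(1/p_{\max})\le H$ for every distribution. By Markov's inequality, the probability over $j$ and $\mathbf X$ that more than a quarter of the guesses fail is at most $\delta$.

A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. So $\mathbf A\mathbf X$ and $\mathbf A\mathbf X'$ differ in more than half of their rows whenever $\mathbf X\ne\mathbf X'$. When at most a quarter of the guesses fail, decoding to the nearest matrix of the form $\mathbf A\mathbf X'$ therefore recovers $\mathbf X$. □

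### 3.2 Bounding the Cancellations between Records

**Theorem 2 (only cliques cancel).** *Let $c$ be a $\mathbb K$-valued weighting of the records. Suppose that its support has at most $K$ elements and exposes no clique. Then*
$$\Big\|\sum_ac_av_a\Big\|\ \ge\ \frac\Delta\Lambda\,\|c\|.$$

*Proof.* Fix $i,j\in[t]$. Send each record of a row window $(j,\tau)$ or of a column window $(i,\tau)$ to the pair $(e,Z)$ formed by its edge and its cell for the indices $(i,j)$. Let $\mu_{ij}^\tau$ and $\nu_{ij}^\tau$ be the images of the restrictions of $c$ to these two windows, respectively.

Let $D_{ij}$ be the norm of the part of $\sum_ac_av_a$ on keys with indices $(i,j)$. It is the sum, over all $\tau,\tau'$, of the distance between the images of $\mu_{ij}^\tau$ and $\nu_{ij}^{\tau'}$ under $(e,Z)\mapsto((e_p)_{p\in\tau\cap\tau'},Z)$. The terms with $\tau=\tau'$ give
$$\sum_\tau\|\mu_{ij}^\tau-\nu_{ij}^\tau\|\le D_{ij}. \tag{3}$$
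Write $\mathbb E$ for the average over $(i,j)$, and set
$$W=\frac{\|c\|}t,\qquad D=\mathbb E D_{ij}=\frac1{t^2}\Big\|\sum_ac_av_a\Big\|.$$
The theorem is equivalent to $W\le26TD$. We prove this in three steps.

**1. Rows and columns use nearly the same edges.** Let $\lambda_{ij}$ be the total loss of the $2T$ maps that define the weightings $\mu_{ij}^\tau$ and $\nu_{ij}^\tau$. Apply lemma 2 to $|c|$ separately for each window and each edge. The average is over $i$ for a row window and over $j$ for a column window. Summing gives $\mathbb E\lambda_{ij}\le\delta W$.

By lemma 1(a), $W\le\mathbb E\sum_\tau(\|\mu_{ij}^\tau\|+\|\nu_{ij}^\tau\|)+2\delta W$. With (3), we obtain
$$W\le2\,\mathbb E\sum_\tau\|\mu_{ij}^\tau\|+D+2\delta W. \tag{4}$$

Let $\alpha_j^\tau(e)$ be the sum of $|c_a|$ over the records of the row window $(j,\tau)$ that name $e$. Define $\beta_i^\tau(e)$ likewise for the column window $(i,\tau)$. By lemma 1(a), these weightings differ from the edge marginals of $|\mu_{ij}^\tau|$ and $|\nu_{ij}^\tau|$ by at most $2\lambda_{ij}$ in total. With (3), this gives
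$$\mathbb E\sum_\tau\|\alpha_j^\tau-\beta_i^\tau\|\le D+2\delta W. \tag{5}$$

**2. The cell nearly determines the edge.** For an edge of type $\tau$, let $g_j(e)=(\mathbf A_j\mathbf M(e_p))_{p\in\tau}$. Let $g'_i$ multiply both components on the right by $\mathbf A_i^\top$. Lemma 1(c) and (b) give
$$\mathrm{loss}(\alpha_j^\tau,g'_i\circ g_j)\le\|\alpha_j^\tau-\beta_i^\tau\|+\mathrm{loss}(\beta_i^\tau,g_j)+\mathrm{loss}(g_j\alpha_j^\tau,g'_i).$$
The weighting $\beta_i^\tau$ does not depend on $j$, and $g_j\alpha_j^\tau$ does not depend on $i$. Since $\mathbf M$ is injective, lemma 2 applies to the last two terms. Summed over $\tau$ and averaged, they contribute at most $\delta W$ together.

On the support of $\mu_{ij}^\tau$, the cell $Z$ contains $g'_i(g_j(e))$. Moreover, the edge marginal of $|\mu_{ij}^\tau|$ is pointwise at most $\alpha_j^\tau$. A decoder for $g'_i\circ g_j$ therefore recovers $(e,Z)$ from $Z$ with no greater failure mass. Put $\ell_{ij}=\sum_\tau\mathrm{loss}(\mu_{ij}^\tau,(e,Z)\mapsto Z)$. Using (5), we get
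$$\mathbb E\ell_{ij}\le D+3\delta W. \tag{6}$$

**3. Without a clique, each cell has little weight.** Fix $i$, $j$ and a cell $Z$. For each type $\tau$, let $e^\tau$ maximize $|\mu_{ij}^\tau(e,Z)|$, and put $b_\tau=\mu_{ij}^\tau(e^\tau,Z)$. Take $b_\tau=0$ if there is no nonzero entry. Let
$$\ell_Z=\sum_\tau\big(\|\mu_{ij}^\tau(\cdot,Z)\|-|b_\tau|\big),$$
and let $D_Z$ be the part of $D_{ij}$ on keys with cell $Z$. Then $\sum_Z\ell_Z=\ell_{ij}$ and $\sum_ZD_Z=D_{ij}$.

For $\tau\ne\tau'$, consider the images of $\mu_{ij}^\tau(\cdot,Z)$ and $\mu_{ij}^{\tau'}(\cdot,Z)$ on the endpoints in $\tau\cap\tau'$. Comparing both with the image of $\nu_{ij}^{\tau'}(\cdot,Z)$ shows that their distance is at most $D_Z$. Keeping only the entries $b_\tau$ and $b_{\tau'}$ changes this distance by at most $\ell_Z$. We obtain two facts:

- for all $\tau,\tau'$, we have $|b_\tau|\le|b_{\tau'}|+D_Z+\ell_Z$;
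- if $e^\tau$ and $e^{\tau'}$ have different endpoints in a common part, then $|b_\tau|+|b_{\tau'}|\le D_Z+\ell_Z$.

If every $b_\tau$ were nonzero and the edges $e^\tau$ agreed on all common parts, the support of $c$ would expose a clique. So some type has $|b_\tau|\le D_Z+\ell_Z$, and every type has $|b_\tau|\le2(D_Z+\ell_Z)$. Hence
$$\sum_\tau\|\mu_{ij}^\tau(\cdot,Z)\|\le2T(D_Z+\ell_Z)+\ell_Z\le3T(D_Z+\ell_Z).$$

Sum over $Z$, average over $(i,j)$, and use (4) and (6):
$$W\le6T(2D+3\delta W)+D+2\delta W\le13TD+20T\delta W=13TD+\frac W2 .$$
Thus $W\le26TD$. □

Equation (2) and theorem 2 form the gap. A clique gives an exact cancellation among $O(r^5\ln K)$ records, while any $K$ records that expose no clique are far from cancelling.

### 3.3 Results in Generalization

We now consider the distribution produced by algorithm 1.

**Lemma 3.** *If the graph has a clique, some set of $2\Delta^2B$ views has margin $\gamma$.*

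*Proof.* Take the $2\Delta^2$ measurements of the clique's records. In their sum, the $\xi$ terms cancel by (2), and the $\zeta$ terms cancel within each record. Their average is therefore $2\gamma y$. Truncating each measurement to $B$ digits changes it by at most $\gamma$. Hence
$$y\cdot\frac1{2\Delta^2}\sum_{a,o}\sum_{b\le B}2^{-b}x_{a,o,b}\ge\gamma .$$
The coefficients are positive and sum to less than one, so normalizing them increases the margin. □

For a set that exposes no clique, a change of class can be imitated by a small change of the noise.

**Lemma 4.** *Let $P$ be a set of at most $k\le K$ measurements that exposes no clique. There is a vector $w$, indexed like $\theta$, such that $N_{a,o}(w)=1$ for every $(a,o)\in P$. It has at most $4k$ nonzero entries, each of absolute value at most $2\Lambda$.*

*Proof.* Call a record *heavy* if more than half of its $\Delta$ measurements belong to $P$. There are at most $k$ heavy records, and together they have at most $2k$ keys.

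By theorem 2 over $\mathbb R$, the linear form $\sum_ac_av_a\mapsto\Delta\sum_ac_a$ is well defined on the span of the vectors of heavy records. Its norm with respect to $\ell_1$ is at most $\Lambda$. By the Hahn–Banach theorem, there are numbers $w_\kappa$ with $|w_\kappa|\le\Lambda$ and
$$\sigma_a\sum_ow_{\kappa(a,o)}=\Delta\qquad\text{for every heavy }a. \tag{7}$$
We may set $w_\kappa=0$ outside the keys of heavy records.

For a heavy record, put $w_{a,o}=1-\sigma_aw_{\kappa(a,o)}$ for all $o$. These numbers sum to zero by (7).

For any other record, use the same formula for the pairs $(a,o)\in P$. Match these pairs with distinct pairs $(a,o')\notin P$, which is possible since the record is not heavy. Give each partner the opposite value, and set the remaining entries to zero.

Now $\sum_ow_{a,o}=0$ for every record, so $N_{a,o}(w)=1$ on $P$. At most $2k$ entries $w_\kappa$ and at most $2k$ entries $w_{a,o}$ are nonzero. All are bounded by $\Lambda+1\le2\Lambda$. □

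**Theorem 3 (bounding the error of every fusion rule).** *Let $C_r=21000\Lambda^2$, and suppose that $C_r\gamma^2\le1$. If a set $J$ of at most $k\le K$ views exposes no clique, then*
$$4\,\mathrm{err}(J)\big(1-\mathrm{err}(J)\big)\ge\exp(-C_r\gamma^2k).$$

*Proof.* Apply lemma 4 to the measurements underlying $J$. On these measurements, the class $+1$ with noise $\theta$ gives the same values as the class $-1$ with noise $\theta+16\gamma w$.

We use the affinity $\int\sqrt{pp'}$ of two densities. It is multiplicative over independent coordinates, and it does not decrease when the same function is applied to both variables. Let $\psi(z)=\cos(\pi z/2)$ on $[-1,1]$, and zero elsewhere. Since $\int\psi^2=1$ and $\int\psi'^2=\pi^2/4$,
$$\int\psi(z)\psi(z-h)\,dz=1-\frac12\int\big(\psi(z)-\psi(z-h)\big)^2dz\ge1-\frac{\pi^2h^2}8 .$$
At most $4k$ coordinates are shifted, each by at most $32\Lambda\gamma$. Put $\eta=1300\Lambda^2\gamma^2\le1/2$. The affinity $\rho$ between the two class-conditional laws of $(x_j)_{j\in J}$ then satisfies
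$$\rho\ge(1-\eta)^{4k}\ge e^{-8\eta k}.$$

Let $V$ be the total variation distance between these laws. The classes are equally likely, so $\mathrm{err}(J)=(1-V)/2$. The standard inequality $V^2\le1-\rho^2$ gives
$$4\,\mathrm{err}(J)(1-\mathrm{err}(J))=1-V^2\ge e^{-16\eta k}\ge e^{-C_r\gamma^2k}.\qquad\square$$

The constant $C_r$ depends on neither $K$ nor $\gamma$. This is why the main theorem loses no logarithmic factor.

**Theorem 4 (the boosting bound has optimal order).** *Let $\varepsilon_0<1/2$. Let $\varepsilon(\gamma)$ and $k(\gamma)$ be computable functions such that, as $\gamma\to0$,*
$$e^{-1/\gamma}\le\varepsilon(\gamma)\le\varepsilon_0,\qquad k(\gamma)=o\!\left(\frac{\ln(1/\varepsilon(\gamma))}{\gamma^2}\right).$$
*Consider distributions on Boolean views in which some set of at most $\log_2^4(1/\gamma)$ views has margin $\gamma$. Under assumption 1, no efficient algorithm returns, for every $\gamma$ and every such distribution, with probability at least $2/3$, a set $J$ with $|J|\le k(\gamma)$ and $\mathrm{err}(J)\le\varepsilon(\gamma)$.*

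*Proof.* Suppose that such an algorithm exists, and take an instance of Multicolored Clique. Set $K=\gamma^{-3}$, so that $\Delta=O(r^5B)$.

On $(0,\varepsilon_0]$, the quantity $\ln\frac1{4\varepsilon(1-\varepsilon)}$ is at least a positive constant times $\ln(1/\varepsilon)$. For fixed $r$ and all sufficiently small $\gamma$, we therefore have
$$C_r\gamma^2\le1,\qquad k\le K,\qquad2\Delta^2B\le B^4,\qquad e^{-C_r\gamma^2k}>4\varepsilon(1-\varepsilon).$$
Such a $\gamma$ can be computed from $r$ alone.

Run the selection algorithm on examples from algorithm 1, stopping it at its time bound. Accept if it returns at most $k$ views that expose a clique. This can be checked by exhaustive search among their edges. By (1), the total time is $f(r)n^{O(1)}$ for a computable $f$.

If the graph has no clique, we never accept. If it has one, lemma 3 shows that the distribution satisfies the promise. With probability at least $2/3$, the returned set then has at most $k$ views and error at most $\varepsilon$. By theorem 3, it exposes a clique. This contradicts assumption 1. □

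Theorems 1 and 4 together determine the order of the number of views that efficient selection can guarantee. For instance, $O(1/\gamma^2)$ views with error $1\%$ can always be found, whereas finding $o(1/\gamma^2)$ views with error $49\%$ is hard.

## 4 Extensions of the Result

### 4.1 Routing Each Example to Its Own Views

One aim of [1] is that each example be handled by the views best suited to it. A classifier could do this at prediction time, choosing the next view according to the values already read. Call it a *$k$-router* if it reads at most $k$ views of each example. It may use all $m$ views across different examples, so theorem 4 does not apply to it.

**Theorem 5.** *Fix $\varepsilon_0<1/2$ and a computable $k(\gamma)=o\big(1/(\gamma^2\ln(1/\gamma))\big)$. Under assumption 1, no efficient algorithm returns, on every distribution of theorem 4 and with probability at least $2/3$, an efficient $k(\gamma)$-router of error at most $\varepsilon_0$.*

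*Proof.* Take $K=\gamma^{-3}$, and change step 2 of algorithm 1. Each coordinate of $\theta$ is now a centered Gaussian of variance $v=1/(8\ln(1/\gamma))$, clipped to $[-1,1]$. Lemmas 3 and 4 still hold.

Given a router, stop it with an arbitrary answer as soon as it requests a view that exposes a clique together with the earlier ones. We claim that the stopped router has error at least $1/2-o(1)$ as $\gamma\to0$ for fixed $r$, uniformly over graphs and routers. We may fix its random coins and reveal to it the whole measurement underlying each view that it reads.

First consider the Gaussians without clipping. For a fixed sequence of measurements that exposes no clique, the two class-conditional laws are Gaussian with the same covariance. By lemma 4 and data processing, their Kullback–Leibler divergence is at most
$$\frac{\|16\gamma w\|_2^2}{2v}=O\big(\Lambda^2\gamma^2k\ln(1/\gamma)\big)=o(1). \tag{8}$$
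For such Gaussians, the divergence between the conditional laws of the next measurement depends on which measurements were read, but not on their values. Along any run of the stopped router, these conditional divergences thus add up to the divergence of a fixed sequence, which obeys (8). By the chain rule, the two laws of the whole transcript also obey (8). Pinsker's inequality proves the claim without clipping.

Each measurement involves $\Delta+1$ coordinates of $\theta$. When a coordinate is first involved, it is independent of the past, and it lies outside $[-1,1]$ with probability at most $2\gamma^4$. The clipped and unclipped runs therefore coincide except with probability $2k(\Delta+1)\gamma^4=o(1)$. This proves the claim.

Choose $\gamma$ small enough in terms of $r$, and such that $2\Delta^2B\le B^4$. A router of error at most $\varepsilon_0$ then exposes a clique on a fresh example with probability at least $(1/2-\varepsilon_0)/2$. Learning a router and running it on a constant number of examples decides Multicolored Clique, as in theorem 4. □

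### 4.2 Sparse Approximation and Codes

A point in the convex hull of vectors of Euclidean norm at most one can be approximated within $\varepsilon$ by a combination of $O(1/\varepsilon^2)$ of them. Greedy methods find such a combination in polynomial time [8]. This order cannot be improved efficiently, even when a very short exact representation exists.

**Corollary 1.** *Let $k(\varepsilon)=o(1/\varepsilon^2)$ and $f$ be computable. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no deterministic algorithm solves the following problem in time $f(\varepsilon)$ times a polynomial in the input size. The input consists of rational vectors of Euclidean norm at most one, and a point $z$ that is the average of at most $\log_2^3(1/\varepsilon)$ of them. The output is a set of at most $k(\varepsilon)$ of these vectors whose span is within $\varepsilon$ of $z$.*

*Proof.* Take $K=\lceil\varepsilon^{-2}\rceil$, and identify each linear form $N_{a,o}$ with its coefficient vector. Use the vectors $\frac12(1,N_{a,o})$, which have norm at most one, and the point $z=(\frac12,0)$. A clique expresses $z$ as the average of $2\Delta^2=O(r^{10}\ln^2(1/\varepsilon))$ of them.

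Suppose that $k\le K$ of the vectors expose no clique. They are orthogonal to $(1,-w)$, with $w$ given by lemma 4. Their span is thus at distance at least $1/(2\sqrt{1+16\Lambda^2k})$ from $z$. For $\varepsilon$ small enough in terms of $r$, this distance exceeds $\varepsilon$, and $2\Delta^2\le\log_2^3(1/\varepsilon)$. We conclude as in theorem 4. □

The trivial absolute value gives a result on the minimum distance of linear codes. Over $\mathbb F_2$, this problem is called Even Set.

**Corollary 2.** *Fix a field $\mathbb K$ and a computable function $R(s)=2^{o(s)}$ with $R\ge1$. Given a matrix with entries in $\{0,\pm1\}$ and a parameter $s$, it is W[1]-hard under deterministic reductions to distinguish between two cases:*

- *some $s$ columns are linearly dependent over $\mathbb K$;*
- *every set of at most $sR(s)$ columns is linearly independent over $\mathbb K$.*

*Proof.* Take the columns $v_a$ and $s=2\Delta$. For fixed $r$ we have $s=\Theta(\ln K)$, so a value of $K$ with $sR(s)\le K$ can be computed from $r$. If the graph has a clique, (2) gives the first case. Otherwise, theorem 2 with the trivial absolute value gives the second. □

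## 5 Related Works and Discussion

### 5.1 Related Works

Freund [3] proved that boosting needs $\Omega(\ln(1/\varepsilon)/\gamma^2)$ calls to an adversarial weak learner, and Klein and Young [4] proved related bounds on sparse solutions. These obstacles are information-theoretic. In theorem 4, a short perfect vote exists and exhaustive search finds a good one, so the obstacle is computational. Fewer weak classifiers suffice under further restrictions, such as a base class of bounded VC-dimension [9] or a concept class closed under XOR [10].

Pruning a boosted ensemble was shown to be intractable by Tamon and Xiang [11]. Neoh et al. [12] give algorithms and lower bounds for ensemble selection with coverage-type objectives. The closest results on variable selection are those of Amaldi and Kann [5] and of Foster, Karloff and Thaler [6]. They exclude ratios $2^{\log^{1-\eta}m}$ for linear predictors, unless NP has quasi-polynomial algorithms (randomized in [6]).

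Parameterized set cover is hard to approximate within any computable function of the optimum $s$ [13]. That gap concerns exact coverage: the greedy algorithm leaves only a fraction $\varepsilon$ uncovered after $s\ln(1/\varepsilon)$ steps. Bhattacharyya et al. [14] prove W[1]-hardness of weakly learning sparse parities by juntas of the same size. We know of no earlier hardness result that matches the boosting bound when a much shorter vote exists.

For minimum distance, hardness within every constant factor is known under randomized parameterized reductions, over $\mathbb F_2$ [15] and over all finite fields [16]. To our knowledge, corollary 2 gives the first superpolynomial ratio in $s$ under $\mathrm{FPT}\neq\mathrm{W[1]}$.

Several ingredients of the proof come from elsewhere:

- Expressing the consistency of local assignments by linear equations goes back to Arora et al. [17].
- Encoding a whole candidate clique by short fingerprints is a theme of [13] and [18]. Soundness against lists of constant size is studied in [19].
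- Comparing rows with columns comes from bivariate low-degree testing [20].
- Lemma 2 constructs a linear lossless condenser, in the sense of [21], whose number of seeds does not depend on $n$. Its telescoping entropy argument resembles correlation rounding [22]. A related phenomenon for planar projections appears in [23].
- The fact that lossless expansion preserves $\ell_1$ norms is due to Berinde et al. [24].

The step specific to this paper is the two-sided use of the sketches in theorem 2. It forces the *absolute* weights of the edges to be nearly independent of the sketch, whatever the signs of the coefficients.

### 5.2 Discussion and Improvements

For Boolean views, the polylogarithmic promise is necessary up to its exponent. Suppose that $s$ Boolean views have a positive margin. After fixing their signs, the polyhedron of nonnegative weights $w$ with $y\langle w,x\rangle\ge1$ on all examples has a vertex. By Cramer's rule, its coordinates are at most $s!$. The margin is thus at least $1/(s\cdot s!)$, and boosting selects $s^{O(s)}\ln(1/\varepsilon)$ views. Theorem 4 would therefore be false with a promise of $o(\log(1/\gamma)/\log\log(1/\gamma))$ views. We do not know whether richer views allow a smaller promise.

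Our results concern the worst case. They apply to every efficient selection rule, including rules based on principal components, canonical correlations or diversity measures, but such rules may still work well on natural data. The hard instances also have a number of views more than exponential in $1/\gamma$. They do not settle the case where $m$ is polynomial in $1/\gamma$.

## 6 Conclusion and Future Works

A few views can cooperate perfectly while every set that an efficient algorithm finds is either nearly useless or as large, in order, as the one found by boosting. We proved this assuming that Clique has no randomized fixed-parameter algorithm. Under that assumption, the guarantee of $O(\ln(1/\varepsilon)/\gamma^2)$ views has optimal order for $e^{-1/\gamma}\le\varepsilon\le\varepsilon_0<1/2$, whatever the fusion rule.

It remains to obtain the same conclusion from an assumption on NP, and to remove the logarithmic gap for routers. It would also be useful to identify conditions on the dependence between views under which a small cooperating set can be found efficiently.
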